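\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\keywordname\enspace\ignorespaces#1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Risk}{\mathcal{E}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Fel}{\mathsf{B}}
\newcommand{\fa}{\bar{f}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}
\mainmatter
\title{Permutational Optimism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Characterization of Nearly Dimension-Free Learnability}
\titlerunning{Permutational Optimism}
\institute{}
\maketitle

\begin{abstract}
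Rademacher-type complexities, including the Permutational Rademacher Complexity (PRC) of transductive learning, measure uniform deviations. They can be maximal for problems which are trivial to learn. We replace PRC by the \emph{permutational optimism}, the average drop of the best achievable risk when a population is replaced by a random subsample. For every loss class $F$ it is a lower bound on the minimax excess risk, up to a universal constant. Our main result is a converse which assumes nothing about the domain or the distribution. For bounded losses and every $k$, the minimax excess risk with $m$ examples is controlled by the optimism at a polynomially smaller sample size, plus $(\ln|F|)/m^k$. Hence a problem with $d$ parameters is learnable from $d^{o(1)}$ examples if and only if its optimism vanishes at $d^{o(1)}$ examples. On a finite domain $\Z$ the two quantities agree at the same sample size up to a factor of order $\log^2(m|\Z|)$, even for unbounded losses. No converse can be free of both $|F|$ and $|\Z|$. We also derive a transductive risk bound whose complexity term is computed from the training set and adapts to low noise.
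\keywords{Transductive Learning, Minimax Excess Risk, General Learning Setting, Permutational Rademacher Complexity, Symmetrization}
\end{abstract}

\section{Introduction}
A complexity measure should tell how many examples a learning problem requires. In the distribution-free setting of transductive learning \cite{Vap98}, a fixed population is split at random into a training set and a test set. For this setting Tolstikhin, Zhivotovskiy and Blanchard \cite{TZB15} introduced the Permutational Rademacher Complexity (PRC). They proved that its expectation matches the expected uniform deviation between test and training risks within a factor of two. They also observed that PRC depends on the labels, and left open an analysis under low noise.

Uniform deviations, however, do not determine the difficulty of learning. Take an arbitrary class $F$ of loss functions on a space $\Z$. If $F=\{0,1\}^{\Z}$, then PRC equals one, although the zero function is always optimal. For a strongly convex loss, uniform deviations are typically of order $m^{-1/2}$ while the excess risk is of order $m^{-1}$. One would like a quantity which is still defined by splitting a sample, but which is equivalent to the excess risk of the \emph{best} learning rule.

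We show that it is enough to exchange two operations. PRC is the expected supremum of a difference of averages. We use the expected difference of the infima of averages.

{\bf Previous work.}
Transductive bounds based on global and local Rademacher complexities were developed in \cite{EP09}, \cite{TBK14}, and \cite{TZB15}. Shalev-Shwartz et al.\ \cite{SSSS10} showed that general problems can be learnable without uniform convergence, and Feldman \cite{F16} gave convex problems in $\R^d$ which are learnable at a dimension-free rate although empirical risk minimization (ERM) needs $\Omega(d)$ examples. In \cite{SSSS10} learnability is characterized by the existence of a stable, asymptotically risk-minimizing rule. This criterion concerns algorithms and is not a complexity measure of the class. A step in its proof shows that learnability forces the empirical optimal \emph{value} to converge. We are interested in the opposite implication.

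The bias of the empirical optimal value is a classical object in stochastic programming \cite{MMW99} and model selection \cite{AM09}. It is also the i.i.d.\ lower bound on online regret in \cite{AABR09}. Offset Rademacher complexities \cite{LRS15} are related quantities for the square loss. Bayesian formulas for the minimax excess risk are studied in \cite{HMK22}, and local minimax risks of linear stochastic programs in \cite{YY26}. We know of no published bound on the minimax risk of an arbitrary class in terms of this bias.

{\bf Summary of our results.}
Let $G_m$ be the worst-case optimism and $\Risk_m$ the minimax excess risk. We first check that $G_m\le C\Risk_m$ for every class (Theorem~\ref{thm:lower}). Here and below $C$ denotes universal constants.

The main result, Theorem~\ref{thm:main}, goes in the other direction. The standard bound for a finite class of bounded losses is $\sqrt{\ln|F|/m}$. We show that, once the optimism is accounted for, this term can be replaced by $(\ln|F|)/m^k$ for any $k$. This gives a necessary and sufficient condition for learning with a sample size subpolynomial in the dimension (Corollary~\ref{cor:dim}). Convexity, uniform convergence and density bounds are not assumed. The proof hides some observations among decoys, and then removes the information carried by the decoys.

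Theorem~\ref{thm:main} loses a power of the sample size. Theorem~\ref{thm:finite} avoids this on finite domains, where it gives $\Risk_m\le C\log^2(2m|\Z|)\,G_m$. Lemma~\ref{lemma:necessary} shows that some dependence on the size of the problem is unavoidable.

Finally, we return to transductive learning. We prove a localized symmetrization inequality in terms of the optimism of the training set (Theorem~\ref{thm:risk}), and a bound for arbitrary losses with finitely many labels (Corollary~\ref{cor:pool}).

\section{Notations}
Let $F$ be a nonempty class of functions from $\Z$ to $[0,\infty)$. Samples $\Z_m$ are lists of $m$ points, repetitions allowed, and $\fa(\Z_m)$ is the average of $f$ over $\Z_m$. All measures on $\Z$ are finitely supported, so no measurability questions arise. For a nonnegative measure $\lambda$ with total mass $|\lambda|$ put
\[
\lambda f=\sum_z\lambda(z)f(z),\qquad V(\lambda)=\inf_{f\in F}\lambda f .
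\]
The function $V$ is concave, nondecreasing and positively homogeneous, and thus superadditive. It is continuous on the measures supported in a given finite set. We write $P_m$ for the empirical distribution of $m$ i.i.d.\ draws from $P$, and $I(\cdot\,;\cdot\,|\,\cdot)$ for mutual information in nats.

\begin{definition}[PRC, \cite{TZB15}]
Let $\Z_n$ consist of $n<m$ points drawn without replacement from $\Z_m$. Then
$\hat Q_{m,n}(F,\Z_m)=\E\sup_{f\in F}\bigl(\fa(\Z_m\setminus\Z_n)-\fa(\Z_n)\bigr)$.
\end{definition}

\begin{definition}[Minimax excess risk]
A learning rule maps $m$ points to a possibly randomized $\hat f\in F$. With the points drawn i.i.d.\ from $P$,
\[
\Risk_m=\Risk_m(F)=\inf_{\text{rules}}\ \sup_P\ \bigl(\E P\hat f-V(P)\bigr).
\]
\end{definition}

The two known results closest to ours are the following. Neither is used in our proofs.
\begin{theorem}[\cite{TZB15}, \cite{SSSS10}]
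\label{thm:known}
Split a population at random into $\Z_m$ and $\Z_u$, with $m=u$ even. Then
\begin{equation}
\label{eq:tzb}
\tfrac12\E\hat Q_{m,m/2}(F,\Z_m)\le\E\sup_{f\in F}\bigl(\fa(\Z_u)-\fa(\Z_m)\bigr)\le\E\hat Q_{m,m/2}(F,\Z_m).
\end{equation}
If $F$ takes values in $[0,1]$, then for all $P$ and $2\le k\le m/2$,
\begin{equation}
\label{eq:ssss}
\E|V(P_m)-V(P)|\le 2\Risk_k+2/\sqrt m+2k^2/m .
\end{equation}
\end{theorem}

We can now define the measure studied in this paper.
\begin{definition}[Permutational optimism]
Let $\Z_n$ consist of $n\le m$ points drawn without replacement from $\Z_m$. Put
\[
\hat G_{m,n}(F,\Z_m)=\inf_{f\in F}\fa(\Z_m)-\E\inf_{f\in F}\fa(\Z_n).
\]
We denote by $G_n=G_n(F)$ its supremum over all $m\ge n$ and all $\Z_m$.
\end{definition}
Clearly $0\le\hat G_{m,n}\le\frac{m-n}{m}\hat Q_{m,n}$. The optimism involves only optimal values. It does not depend on which functions attain them, or on whether these functions generalize.

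\section{Characterization Results}
We begin with the i.i.d.\ form of the optimism and its regularity.
\begin{lemma}
\label{lemma:basic}
We have $G_n=\sup_P\bigl(V(P)-\E V(P_n)\bigr)$. For $n\le N$,
\begin{equation}
\label{eq:regular}
G_N\le G_n\le 8(N/n)\,G_N .
\end{equation}
\end{lemma}
\begin{proof}
See Sect.~\ref{sect:basic}.
\end{proof}

The next result is an analogue of the lower bound in \eqref{eq:tzb} for arbitrary learning rules. It has no additive term and needs no boundedness.
\begin{theorem}
\label{thm:lower}
For every class and every $m\ge1$ we have $G_{400m}\le4\Risk_m$. In particular, $G_m\le C\Risk_m$.
\end{theorem}
\begin{proof}
See Sect.~\ref{sect:lower}.
\end{proof}

Our main result is the following converse.
\begin{theorem}
\label{thm:main}
Let $F$ take values in $[0,1]$, and let $d=\ln\min(|F|,|\Z|)$ be finite. For all integers $n\ge3$ and $s\ge1$,
\begin{equation}
\label{eq:main}
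\Risk_{n^{8s}}\le\bigl((s+1)!\bigr)^2\Bigl(2G_n+\frac1n\Bigr)+\frac{d}{n^{s^2-1}} .
\end{equation}
\end{theorem}
\begin{proof}
See Sect.~\ref{sect:main}.
\end{proof}
The exponent of the sample size $m=n^{8s}$ is linear in $s$, whereas the exponent in the last term is quadratic. For $s=8k+1$ that term is therefore at most $d/m^k$.

\begin{corollary}
\label{cor:dim}
Let $F_1,F_2,\dots$ be $[0,1]$-valued classes on arbitrary domains, with $\ln|F_d|\le d^{O(1)}$. The following are equivalent as $d\to\infty$:

{\rm(a)} $\Risk_{\lceil d^\alpha\rceil}(F_d)\to0$ for every $\alpha>0$;

{\rm(b)} $G_{\lceil d^\alpha\rceil}(F_d)\to0$ for every $\alpha>0$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:lower} shows that (a) implies (b). Conversely, fix $\alpha$ and apply \eqref{eq:main} with $n=\lceil d^{\alpha/(9s)}\rceil$. For large $d$ we have $n^{8s}\le d^\alpha$. For a large enough fixed $s$ the last term tends to zero, and the first does so by (b). \qed
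\end{proof}
The corollary applies to any bounded loss which is Lipschitz in a parameter from the unit ball of a norm on $\R^d$. Indeed, passing to a $1/d$-net gives $\ln|F_d|=O(d\ln d)$ and changes $\Risk_m$ and $G_m$ by $O(1/d)$. Thus, if the optimal value of such a problem can be estimated by plug-in at a dimension-free rate, then a near-optimal solution can be learned from $d^{o(1)}$ examples. With PRC in place of the optimism the equivalence fails, as $F_d=\{0,1\}^{\{1,\dots,d\}}$ shows.

On domains of moderate size the optimism gives the rate itself.
\begin{theorem}
\label{thm:finite}
Let $\Z$ be finite and $F$ arbitrary. If integers $n,L\ge1$ satisfy $2^L\ge|\Z|n^4$ and $m\ge2n(L+1)$, then
\begin{equation}
\label{eq:finite}
\Risk_m\le50(L+3)\,G_n .
\end{equation}
Consequently, for every $m\ge1$,
\begin{equation}
\label{eq:two-sided}
G_m/C\le\Risk_m\le C\log^2(2m|\Z|)\,G_m .
\end{equation}
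\end{theorem}
\begin{proof}
We compare a stream of observations with a critical branching process whose immigration is chosen adaptively. See Sect.~\ref{sect:finite}.
\end{proof}
There is no additive term in \eqref{eq:two-sided}, so it covers fast and slow rates alike. We do not know whether the sample size of Theorem~\ref{thm:finite} can be combined with the subpolynomial dependence on $d$ of Theorem~\ref{thm:main}. The dependence cannot be removed altogether.
\begin{lemma}
\label{lemma:necessary}
For every $m$ there is a $\{0,1\}$-valued class on a finite domain with $\Risk_m\ge1/4$ and $G_n\le C\sqrt{\ln(2n)/n}$ for all $n$.
\end{lemma}
\begin{proof}
We use the complexes of \cite{JS03}, brought to learning theory in \cite{BCDMY22}. See Sect.~\ref{sect:necessary}.
\end{proof}

\section{Transductive Risk Bounds}
Fix a population $\Z_N$ of $N=2m$ pairs from $\X\times\Y$ and split it at random into a training set $\Z_m$ and a test set $\Z_u$ with $u=m$. The learner sees $\Z_m$ and the test inputs. Let $L_\Hyp$ be the loss class of a hypothesis class $\Hyp$. We write $\err_m$, $\err_u$ and $\err_N$ for the average loss on the three sets, and $\hat h$ for a minimizer of $\err_m$.

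When an additive term of order $(\ln K)/m$ is acceptable, where $K$ is the number of loss vectors, plain ERM is controlled by the optimism of the training set itself.
\begin{theorem}
\label{thm:risk}
Let $m$ be even, let the loss take values in $[0,1]$, and let $L_\Hyp$ have $K$ distinct restrictions to $\Z_N$. Then
\begin{multline}
\label{eq:risk}
\E\max_{h\in\Hyp}\Bigl[\err_u(h)-\err_m(h)-4\bigl(\err_m(h)-\err_m(\hat h)\bigr)\Bigr]\\
\le4\,\E\hat G_{m,m/2}(L_\Hyp,\Z_m)+\frac{84\ln K}{m}.
\end{multline}
The right-hand side also bounds $\E\err_u(\hat h)-\min_h\err_N(h)$.
\end{theorem}
\begin{proof}
See Sect.~\ref{sect:risk}.
\end{proof}

The term $\ln K$ disappears if we use a better rule than ERM and the worst-case optimism.
\begin{corollary}
\label{cor:pool}
Let $\Y$ be finite and the loss nonnegative. Let $\X_N$ be the set of inputs in $\Z_N$, and let $F$ be the restriction of $L_\Hyp$ to $\X_N\times\Y$. Then, for randomized rules with output $h\in\Hyp$,
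\[
\inf_{\text{rules}}\ \sup_{\text{labels}}\ \Bigl(\E\err_u(h)-\inf_{g\in\Hyp}\err_N(g)\Bigr)\le C\log^2(N|\Y|)\,G_m(F).
\]
\end{corollary}
\begin{proof}
Let $P$ be uniform on $\Z_N$. Draw $m$ i.i.d.\ indices from $\{1,\dots,N\}$ and assign the training points, in random order, to the distinct indices. This gives an i.i.d.\ sample from $P$. So we can make $\E\err_N(h)-V(P)$ arbitrarily close to $\Risk_m(F)$ or smaller. Moreover $\E\err_m(h)\ge V(P)-G_m(F)$ and $\err_u=2\,\err_N-\err_m$. The left-hand side is thus at most $2\Risk_m(F)+G_m(F)$, and \eqref{eq:two-sided} applies. \qed
\end{proof}

We close with a comparison to the PRC bound \eqref{eq:tzb}.

1. The complexity in \eqref{eq:risk} is computed by running ERM on the training set and on its random halves. It never exceeds half of PRC.

2. It adapts to low noise. Let $h^*$ minimize $\err_N$. Suppose that the variance over $\Z_N$ of the loss difference between $h$ and $h^*$ is at most $B(\err_N(h)-\err_N(h^*))^\alpha$, with $\alpha\in[0,1]$. We have
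$\E\hat G_{m,m/2}\le\E\max_h(\err_{m/2}(h^*)-\err_{m/2}(h))$.
By Bernstein's inequality and a union bound, this is at most $C(B\ln K/m)^{1/(2-\alpha)}+C\ln K/m$. So \eqref{eq:risk} gives the familiar fast rates without knowledge of $B$ or $\alpha$. This addresses, in expectation, the low noise question of \cite{TZB15}.

3. The rules behind Theorems~\ref{thm:main} and~\ref{thm:finite} come from minimax duality, and we claim no computational efficiency for them.

4. Corollary~\ref{cor:pool} is only an upper bound. Theorem~\ref{thm:lower} concerns rules which do not know the distribution of the test inputs, and a rule which knows it can sometimes do better.

\section{Full Proofs}
\subsection{Proof of Lemma \ref{lemma:basic}}
\label{sect:basic}
Put $g_P(n)=V(P)-\E V(P_n)\ge0$. Let $z_i$ be i.i.d.\ from $P$, and let $w$ be a probability vector with at most $n$ nonzero entries. Averaging over permutations of $n$ weights and using concavity gives
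\begin{equation}
\label{eq:weights}
V(P)-\E V\Bigl(\sum_iw_i\delta_{z_i}\Bigr)\ge g_P(n).
\end{equation}
In particular $g_P$ is nonincreasing.

If $P$ is uniform on $\Z_m$, then $\hat G_{m,n}\le g_P(n)$ by Hoeffding's comparison of sampling with and without replacement \cite{H63}. (In the coupling from the proof of Corollary~\ref{cor:pool}, the conditional mean of $P_n$ is the empirical distribution of $\Z_n$.) If $\Z_m$ is i.i.d.\ from $P$, then $\E\hat G_{m,n}=g_P(n)-g_P(m)$, which tends to $g_P(n)$ as $m\to\infty$. Hence $G_n=\sup_Pg_P(n)$.

It remains to prove the last inequality in \eqref{eq:regular}, for $N\ge2$. We count ancestors in the Wright--Fisher chain; a similar count is used for Bernstein polynomials in \cite{U26}. Let $P^{(0)}=P$, and let $P^{(j+1)}$ be the empirical distribution of $N$ draws from $P^{(j)}$. Then $V(P)-\E V(P^{(t)})\le tG_N$.

Each individual after the first generation picks a uniform parent. Thus $P^{(t)}$ is a weighted empirical distribution of the first generation, with weights independent of the points. Let $A_t$ be the number of nonzero weights. Tracing ancestors backwards, $A_1=N$ and
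\[
\E[A_{j+1}-1\,|\,A_j]=(N-1)\bigl(1-(1-1/N)^{A_j-1}\bigr).
\]
Put $x_j=\E[A_j-1]/(N-1)$. As $1-1/N\ge e^{-1/(N-1)}$, Jensen's inequality gives $x_{j+1}\le1-e^{-x_j}\le x_j/(1+x_j/2)$. So $x_t\le2/(t+1)$. For $t=\lfloor4N/n\rfloor$ Markov's inequality gives $\Prob\{A_t\le n\}\ge1/2$. By \eqref{eq:weights}, $g_P(n)/2\le tG_N$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
\label{sect:lower}
Fix $P$, put $n=400m$, and draw $z_1,\dots,z_n$ i.i.d.\ from $P$. For $v\in\R_+^n$ with $\sum_iv_i\le1$ define
\[
\phi(v)=V(P)-\E V\Bigl(P+\sum_iv_i(\delta_{z_i}-P)\Bigr).
\]
This function is convex and $\phi(0)=0$. By Jensen's inequality it is minimized in each coordinate at zero, so it is coordinatewise nondecreasing. Let $v$ be uniform on the probability simplex and $H=\E\phi(v)$. By convexity $H\ge g_P(n)$. We will show that $H\le4\Risk_m$, and may assume $H\ge\Risk_m$.

Run a rule on $k$ draws from $Q=\sum_iv_i\delta_{z_i}$, and let $c_i$ count the draws of index $i$. The vector $c$ is uniform on the nonnegative integer vectors with sum $k$. Given the indices and the points drawn, the mean of $Q$ is $P+\sum_i\hat v_i(\delta_{z_i}-P)$, where
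\[
\hat v_i=\frac{1+c_i}{n+k}\,\mathbf 1\{c_i>0\}\le\frac{2c_i}{n+k}.
\]
Hence $\E Q\hat f\ge V(P)-\E\phi(\hat v)$, while $\E V(Q)=V(P)-H$. It follows that
\begin{equation}
\label{eq:posterior}
\E\phi(\hat v)\ge H-\Risk_m\qquad\text{for every }k\ge m.
\end{equation}

We now couple $v$ and $c$ in a more informative way. Write $v=w/\sum_iw_i$ with i.i.d.\ standard exponential $w_i$. Put $\beta=\ln41$, $c_i=\lfloor w_i/\beta\rfloor$ and $K=\sum_ic_i$. The $c_i$ are geometric, so given $K=k$ the vector $c$ has the same uniform law as before. Since $\E K=10m$ and $\mathrm{Var}\,K=10.25m$, Chebyshev's inequality gives $\Prob\{m\le K\le19m\}\ge5/6$. Also $\E[\sum_iw_i\,|\,c]\le n+\beta K$. So for $K\le19m$, by Jensen's inequality,
\[
\E[v_i\,|\,c]\ge\frac{\beta c_i}{n+\beta K}\ge\frac{\beta(n+K)}{2(n+\beta K)}\,\hat v_i\ge\frac85\,\hat v_i .
\]
The properties of $\phi$ and \eqref{eq:posterior} give $H\ge\E\phi(\E[v|c])\ge\frac85\cdot\frac56(H-\Risk_m)$. Thus $H\le4\Risk_m$. The second claim follows from \eqref{eq:regular}. \qed

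\subsection{Proof of Theorem \ref{thm:main}}
\label{sect:main}
We may assume that $\Z$ is finite. Otherwise $F$ is finite; round all losses to a fine grid and identify points with equal rounded losses. This changes $\Risk_m$ and $G_n$ by arbitrarily little and does not increase $|F|$.

For a random point $y\in\Z$ and a random variable $S$ put
\[
\CV(y\,|\,S)=\E V\bigl(\law(y\,|\,S)\bigr).
\]
This is the least expected loss on $y$ of a function chosen from $S$. Conditioning on more variables can only decrease it. For $[0,1]$-valued classes $V$ is $1$-Lipschitz in total variation, so Pinsker's inequality gives
\begin{equation}
\label{eq:pinsker}
\CV(y\,|\,S)\le\CV(y\,|\,S,\theta)+\sqrt{I(\theta;y\,|\,S)/2}.
\end{equation}

A \emph{source} is a random distribution $P$ with finitely many possible values, together with points $y_1,y_2,\dots$ which are i.i.d.\ from $P$ given $P$. Its Bayes excess risk
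\[
\Delta(m)=\CV(y_{m+1}\,|\,y_{\le m})-\E V(P)
\]
is nonnegative and nonincreasing. For any class on a finite domain,
\begin{equation}
\label{eq:duality}
\Risk_m=\sup_{\text{sources}}\Delta(m).
\end{equation}
Indeed, the excess risk is affine in the rule and continuous in $P$ on a compact simplex, so the minimax theorem \cite{Fan53} applies. The Bayes excess risk depends on finitely many moments of the prior, so finitely supported priors suffice by Carath\'eodory's theorem.

Put $\gamma=2G_n+1/n$. The first lemma says that a short piece of \emph{advice} allows us to predict a whole window of observations. The length of the advice does not grow with the window. Its proof resembles the Sauer--Shelah and Natarajan lemmas \cite{N89}, with counting replaced by conditionally independent copies as in \cite{ZY98}.

\begin{lemma}[Decoys]
\label{lemma:decoy}
For every source and every integer $w\ge n$ there are $t\le(n^2-1)w+1$ and a finite-valued random variable $\theta$ such that $y_t,\dots,y_{t+w-1}$ are exchangeable given $(y_{<t},\theta)$, and
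\[
\CV(y_t\,|\,y_{<t},\theta)\le\E V(P)+\gamma,\qquad
I(\theta;y_t,\dots,y_{t+w-1}\,|\,y_{<t})\le n^3I(P;y_1).
\]
\end{lemma}
\begin{proof}
Put $q=n^2$, $I_0=I(P;y_1)$ and $t_a=(q-a)w+1$ for $0\le a\le q$. We go through the sequence backwards, starting from an empty array $W_0$. For $a=1,\dots,q$ let
\[
\pi_a=\law(y_{t_a}\,|\,y_{<t_a},W_{a-1}).
\]
Draw $n-1$ fresh points from $\pi_a$, the decoys. Let $Y_a$ be the list consisting of $y_{t_a}$ and the decoys, and set $W_a=(W_{a-1},Y_a)$.

\emph{Symmetry.} The law of $(W_a,y_{<t_a})$ is invariant under permutations inside each of $Y_1,\dots,Y_a$ and inside $y_{<t_a}$. Indeed, if this holds for $a-1$, then $\pi_a$ is invariant under the corresponding permutations of its arguments. Given these arguments, the $n$ entries of $Y_a$ are i.i.d.\ from $\pi_a$. So it holds for $a$. In particular, any fixed choice of one entry from each group has the law of $(y_{t_1},\dots,y_{t_q})$.

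\emph{Value.} Let $Q$ be the empirical distribution of all entries of $W_q$. Applying Lemma~\ref{lemma:basic} to each group and then concavity, we get
\[
\frac1q\sum_a\E V(\pi_a)\le\E V(Q)+G_n\le\E V(Q_n)+2G_n .
\]
Generate $Q_n$ by choosing $n$ uniform positions in the array. On average at most $n^2/(2q)<1$ of them fall into a group chosen earlier. Move these to distinct unused groups. This changes the expected value of $V$ by at most $1/n$. By symmetry, the resulting points are distributed as $n$ points of the source. Hence $\E V(Q_n)\le\E V(P)+1/n$, and some $a$ satisfies $\E V(\pi_a)\le\E V(P)+\gamma$.

\emph{Information.} Put $J_a=I(W_a;y_{<t_a})$. For $t<t_{a-1}$ put $i_t=I(y_t;y_{<t},W_{a-1})$. By exchangeability $i_t$ is nondecreasing in $t$. Since $I(y_t;y_{<t})\le I_0$, we have $i_t\le I_0+I(y_t;W_{a-1}\,|\,y_{<t})$. Summing over $t_a\le t<t_a+n$ and using $w\ge n$,
\[
n\,i_{t_a}\le nI_0+I(W_{a-1};y_{t_a},\dots,y_{t_{a-1}-1}\,|\,y_{<t_a}).
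\]
The entries of $Y_a$ are conditionally i.i.d., so $I(Y_a;y_{<t_a},W_{a-1})\le n\,i_{t_a}$. By the chain rule,
\[
J_a\le I(W_{a-1};y_{<t_a})+n\,i_{t_a}\le J_{a-1}+nI_0 .
\]
Thus $J_a\le qnI_0$ for all $a$. For the index $a$ found above, take $t=t_a$ and $\theta=W_{a-1}$. \qed
\end{proof}

The second lemma removes the advice. We say that property $\mathsf H(k,\varepsilon,\kappa)$ holds if every source satisfies
\[
\Delta(k)\le\varepsilon+\kappa\,I(P;y_1).
\]
We alternate two steps. The first is conditioning on a few observations, as in correlation rounding \cite{RT12}. The second replaces the advice by an artificial sample.

\begin{lemma}[Removing advice]
\label{lemma:advice}
Assume $\mathsf H(k,\varepsilon,\kappa)$ with $k\ge1$. Let $r\ge2$, $J\ge0$ and $w\ge Jrk+1$ be integers. Let $y_1,\dots,y_w$ be exchangeable given finite-valued $(S,\theta)$, and let $I(\theta;y_{\le w}\,|\,S)\le B$. Then
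\[
\CV(y_w\,|\,S,y_{<w})\le\CV(y_1\,|\,S,\theta)+J\varepsilon+\frac{2\kappa B}{rk}+\sqrt{\frac{B}{2r^J}} .
\]
\end{lemma}
\begin{proof}
We use induction on $J$. The case $J=0$ follows from \eqref{eq:pinsker} and exchangeability. Let $J\ge1$. By the chain rule, some $0\le j<rk$ satisfies
\[
I(\theta;y_{j+1}\,|\,S')\le B/(rk),\qquad\text{where }S'=(S,y_{\le j}).
\]
Put $Q=\law(y_{j+1}\,|\,S',\theta)$, so that $\E V(Q)\le\CV(y_1\,|\,S,\theta)$. Let $\theta'$ be a list of $k$ fresh draws from $Q$.

Given $S'$, the points of $\theta'$ and $y_{j+1}$ are $k+1$ points of a source with random distribution $Q$. Moreover $I(Q;y_{j+1}\,|\,S')\le B/(rk)$. Applying $\mathsf H(k,\varepsilon,\kappa)$ for each value of $S'$ and averaging, we obtain
\[
\CV(y_{j+1}\,|\,S',\theta')\le\CV(y_1\,|\,S,\theta)+\varepsilon+\kappa B/(rk).
\]
The points $y_{j+1},\dots,y_w$ are exchangeable given $(S',\theta')$, and there are at least $(J-1)rk+1$ of them. By data processing and conditional independence,
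\[
I(\theta';y_{j+1},\dots,y_w\,|\,S')\le I(\theta';Q\,|\,S')\le k\cdot B/(rk)=B/r .
\]
Apply the induction hypothesis to these points with $(S',\theta')$ and $B/r$, and use $1+2/r\le2$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
Put $k_s=n^{8s}$, $\varepsilon_s=((s+1)!)^2\gamma$ and $\kappa_s=n^{1-s^2}$. We prove $\mathsf H(k_s,\varepsilon_s,\kappa_s)$ by induction on $s$. For $s=0$ it follows from \eqref{eq:pinsker} and
\begin{equation}
\label{eq:amgm}
\sqrt{x/2}\le1/n+nx/8 .
\end{equation}

Assume it for $s$. Put $r=n^5$, $J=(s+1)^2+1$ and $w=Jrk_s+1$. Then $(J+2)\varepsilon_s\le\varepsilon_{s+1}$. If $J+1>n$, then $\varepsilon_{s+1}>1$ and there is nothing to prove. Otherwise $n^2w\le k_{s+1}$.

Take a source and put $I_0=I(P;y_1)$. Apply Lemma~\ref{lemma:advice} to the window given by Lemma~\ref{lemma:decoy}, with $S=y_{<t}$ and $B=n^3I_0$. Together with \eqref{eq:amgm} this yields
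\begin{equation}
\label{eq:step}
\Delta(k_{s+1})\le\gamma+J\varepsilon_s+\frac1n+\Bigl(2n^{-s^2-8s-1}+\frac{n^{4-5J}}8\Bigr)I_0\le\varepsilon_{s+1}+\kappa_{s+1}I_0,
\end{equation}
because $\kappa_{s+1}=n^{-s^2-2s}$ and $n\ge3$. This completes the induction. As $I_0\le\ln|\Z|$, duality \eqref{eq:duality} gives \eqref{eq:main} with $d=\ln|\Z|$.

If $F$ is finite, let $\theta\in F$ be a minimizer of $Pf$, chosen as a function of $P$. Then $\CV(y_1\,|\,\theta)\le\E V(P)$ and $I(\theta;y_{\le w})\le\ln|F|$. Apply Lemma~\ref{lemma:advice} to this advice, with trivial $S$ and the same parameters. We get \eqref{eq:step} with $\ln|F|$ in place of $I_0$, which proves \eqref{eq:main} with $d=\ln|F|$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}
\label{sect:finite}
Subtracting $z\mapsto\inf_ff(z)$ from every function changes neither $\Risk_m$ nor $G_n$. We can therefore assume that $V(\delta_z)=0$ for all $z$. Then $0\le V(P)\le G_1<\infty$ for all $P$. We write $G=G_n$. By \eqref{eq:regular},
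\begin{equation}
\label{eq:linear}
G_1\le8nG,\qquad kG_k\le G\,(k+8n)\quad\text{for all }k\ge1 .
\end{equation}

For $x\ge0$ and $t>0$ let $\Fel_t(x)$ be the sum of $\Poi(x/t)$ independent exponential variables with mean $t$. This is the transition law of Feller's branching diffusion \cite{F51}, and
$\E e^{-\xi\Fel_t(x)}=e^{-x\xi/(1+t\xi)}$. This formula shows that $\E\Fel_t(x)=x$, that $\Fel_s\circ\Fel_t=\Fel_{s+t}$ in law, and that $\Fel_t(x+x')$ is distributed as an independent sum $\Fel_t(x)+\Fel_t(x')$. Also $\Prob\{\Fel_t(1)>0\}\le1/t$. We apply $\Fel_t$ and $\Poi$ to measures independently at each point of $\Z$.

\begin{lemma}
\label{lemma:branch}
For all $\lambda$ and $t$ we have $V(\lambda)-\E V(\Fel_t\lambda)\le2G\,(|\lambda|+24nt)$.
\end{lemma}
\begin{proof}
Conditioning on the number of points and using \eqref{eq:linear}, we see that $V(\nu)-\E V(\Poi(\nu))\le G(|\nu|+8n)$ for every measure $\nu$. Put $X=\Fel_t\lambda$ and $X'=3t\,\Poi\bigl((\lambda+X)/(6t)\bigr)$. By homogeneity and concavity,
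\[
\E V(X')\ge\tfrac12V(\lambda)+\tfrac12\E V(X)-G\,(|\lambda|+24nt).
\]
It suffices to prove $\E V(X)\ge\E V(X')$. Both vectors have independent coordinates, so we need only compare one coordinate in the convex order. By scaling take $t=1$, and let $x$ be the initial mass.

Both variables are compound Poisson. The first has standard exponential jumps at rate $x$. The second has jumps of size $3$ at rate $x/6$ and jumps $3\Gamma$ at rate $x$, where $\Prob\{\Gamma\ge j\}=7^{-j}$. The integrals of $(\cdot-a)_+$ against the two jump measures are $x$ times
\[
e^{-a}\qquad\text{and}\qquad\tfrac16(3-a)_++\E(3\Gamma-a)_+ .
\]
Both expressions equal $1$ at $a=0$. At $a=3j$ with $j\ge1$ the second equals $7^{-j}/2\ge e^{-3j}$. Between these points the second is linear and the first is convex, so the second dominates for all $a\ge0$. Add jumps of size zero to make the total rates equal. The jump laws are then ordered in the convex order, and so are their Poisson sums. \qed
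\end{proof}

Next we allow new mass to be added adaptively in every round. Define
\[
(\T U)(\lambda)=\inf_{\rho\ge0,\ |\rho|=n}\bigl[\E U(\Fel_1(\lambda+\rho))-V(\rho)\bigr],\qquad U_t=\T^tV .
\]
\begin{lemma}
\label{lemma:game}
Each $U_t$ is nondecreasing and concave in every coordinate separately. For $T=2^L$ we have $U_T(0)\ge-25(L+2)\,nTG$.
\end{lemma}
\begin{proof}
The operator $\T$ preserves continuity together with linear growth, so all expectations exist. Let $\psi$ be concave and nondecreasing on $\R_+$, and let $c_k$ be its mean at a sum of $k$ standard exponentials. The sequence $c_k$ is concave and nondecreasing. So is $x\mapsto\E c_{\Poi(x)}$, since its derivatives are means of the differences of $c_k$. Shifts and infima also preserve both properties. This proves the first claim.

Put $a_t=-U_t(0)$. Superadditivity of $V$ and additivity of $\Fel_1$ give, by induction on $t$, the inequality
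$U_t(\lambda+\lambda')\ge\E V(\Fel_t\lambda)+U_t(\lambda')$. With Lemma~\ref{lemma:branch} we get
\[
U_t(\lambda)\ge V(\lambda)-2G|\lambda|-48ntG-a_t .
\]
Apply the monotone operator $\T^t$ to both sides and evaluate at $0$. Each round adds mass $n$, and branching preserves the mean. Therefore $a_{2t}\le2a_t+50ntG$. Since $a_1\le50nG$ by Lemma~\ref{lemma:branch}, the second claim follows. \qed
\end{proof}
This dyadic recursion is the one familiar from merge-and-reduce streaming algorithms, see for instance \cite{BHMSSZ21}.

\begin{proof}[of Theorem \ref{thm:finite}]
Fix a source, and put $v=\E V(P)$ and $T=2^L$.

{\bf Step 1: a stream with short memory.}
In each of $T$ rounds, $n$ particles of mass one are born. At the end of the round each particle's mass $x$ is independently replaced by $\Fel_1(x)$. A particle is alive while its mass is positive. To place the particles born in round $t$, treat the locations of the living particles as observations of the source. Draw a fresh distribution from the resulting posterior, and draw the $n$ new locations i.i.d.\ from it. Let $\pi_t$ be the posterior mean and $N_t$ the counting measure of the new locations. Let $A_t$ be the measure formed by all masses at the end of round $t$, with $A_0=0$.

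The masses evolve independently of the locations. Given all the masses, the locations of the living particles are always distributed as a sample of the source. This follows by induction, since both posterior extension and deletion preserve that law. By concavity,
\begin{equation}
\label{eq:final}
\E V(A_T)\le nTv .
\end{equation}
The expected number of living particles at the start of a round is at most $n\sum_{j\le T}1/j\le n(L+1)\le m/2$. With probability at least $1/2$ there are at most $m$ of them, so
\begin{equation}
\label{eq:pay}
\E V(\pi_t)\ge v+\Delta(m)/2 .
\end{equation}

{\bf Step 2: a reservoir.}
We would like the mass added in round $t$ to be $n\pi_t$ instead of $N_t$. A small reservoir absorbs the difference. The process $D_t=\sum_{j\le t}(N_j-n\pi_j)$ is a martingale. Put $R_t=\max_{0\le j\le t}D_j-D_t$, with the maximum taken at each point of $\Z$. Then $R_0=0$, $R_t\ge0$ and
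\begin{equation}
\label{eq:reservoir}
N_t+R_t\ge R_{t-1}+n\pi_t .
\end{equation}
We have $\sum_z\E D_T(z)^2\le n^2T$. The inequalities of Doob and Cauchy--Schwarz give
\begin{equation}
\label{eq:small}
\E|R_T|\le2n\sqrt{|\Z|T}\le2T/n .
\end{equation}

Condition on everything before the branching in round $t$. Then $R_t$ is fixed, and $A_t$ has the law of $\Fel_1(A_{t-1}+N_t)$. By separate concavity, letting the reservoir branch too can only decrease the mean of $U_{T-t}$. With \eqref{eq:reservoir} and monotonicity we get
\begin{align*}
\E U_{T-t}(A_t+R_t)&\ge\E U_{T-t}\bigl(\Fel_1(A_{t-1}+R_{t-1}+n\pi_t)\bigr)\\
&\ge\E U_{T-t+1}(A_{t-1}+R_{t-1})+n\E V(\pi_t).
\end{align*}
Sum over $t$, and use Lemma~\ref{lemma:game} and \eqref{eq:pay}:
\begin{equation}
\label{eq:sum}
\E V(A_T+R_T)\ge nT\bigl(v+\Delta(m)/2-25(L+2)G\bigr).
\end{equation}

{\bf Step 3: removing the reservoir.}
Let $A$ and $R$ be measures, not both zero. Put $\eta=|R|/(|A|+|R|)$, and let $Q$ be $A+R$ normalized. A sample of size $n$ from $Q$ comes entirely from $A$ with probability $(1-\eta)^n$. Therefore
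\[
V(Q)\le G+\E V(Q_n)\le G+(1-\eta)V(A/|A|)+n\eta G_1,
\]
where the middle term is zero if $A=0$. By \eqref{eq:linear}, $V(A+R)\le V(A)+G(|A|+9n^2|R|)$. Now \eqref{eq:final} and \eqref{eq:small} give $\E V(A_T+R_T)\le nT(v+19G)$. Comparing with \eqref{eq:sum}, we find $\Delta(m)\le(50L+138)G$. By \eqref{eq:duality} this proves \eqref{eq:finite}.

For \eqref{eq:two-sided}, take $L=\lceil\log_2(2|\Z|m^4)\rceil$. If $m\ge2(L+1)$, take $n=\lfloor m/(2L+2)\rfloor$, for which $G_n\le32(L+1)G_m$ by \eqref{eq:regular}. Otherwise \eqref{eq:duality} gives $\Risk_m\le G_1\le8mG_m\le16(L+1)G_m$. The lower bound is Theorem~\ref{thm:lower}. \qed
\end{proof}

\subsection{Proof of Lemma \ref{lemma:necessary}}
\label{sect:necessary}
We use the following result of \cite{JS03}, in the form given in \cite[Sect.~5]{BCDMY22}. For every $D\ge2$ there are a finite graph without induced $4$-cycles, properly coloured with $D$ colours, and a nonempty family $\mathcal K$ of its $D$-cliques with the following property. Any vertex of any member of $\mathcal K$ can be replaced by a different vertex to give another member.

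Take $D=2m$. Let $\Z$ be the vertex set and let $F$ consist of the indicators of complements of cliques.

Let $P$ be uniform on a uniformly random member of $\mathcal K$, so $V(P)=0$. With probability at least $1/2$ the colour of a test point does not occur among $m$ training points. Given the vertices of all other colours, the test point is uniform on at least two vertices of its colour. A clique contains at most one of them. Hence $\Risk_m\ge1/4$.

A graph on $k$ vertices without induced $4$-cycles has at most $k^2$ maximal cliques. We recall the argument for this known fact \cite{Far89}. Delete a vertex $z$. A maximal clique $K$ either yields a maximal clique $K\setminus\{z\}$ of the smaller graph, injectively, or contains $z$ and has $K\setminus\{z\}$ adjacent to a non-neighbour $z'$ of $z$. The common neighbours of $z$ and $z'$ form a clique, so in the second case $z'$ determines $K$. The count thus grows by at most $k-1$ when $z$ is put back.

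Now condition on a sample of size $2k$ and take a random half. Hoeffding's bound \cite{H63}, applied to at most $4k^2$ maximal cliques, gives $\E V(P_{2k})-\E V(P_k)\le\sqrt{\ln(2k)/k}$ for every $P$. Summing over $k=n,2n,4n,\dots$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:risk}}
\label{sect:risk}
Partition $\Z_N$ at random into $m/2$ quadruples and condition on the partition. Order each quadruple at random as $(a,b,c,e)$. The points $a,b$ form $\Z_m$, and the points $a$ form a random half $\Z_{m/2}$ of it. For quadruple $j$ define vectors in $\R^K$, indexed by the restrictions $f$:
\begin{align*}
X_j(f)&=\bigl(f(a)+f(b)-f(c)-f(e)\bigr)/(2m),\\
Y_j(f)&=\bigl(3f(a)-f(b)-f(c)-f(e)\bigr)/(2m).
\end{align*}
They are centred and independent over $j$. Their sums are $\fa(\Z_m)-\fa(\Z_N)$ and $\fa(\Z_{m/2})-\fa(\Z_N)$. The coefficient vectors have squared norms $4$ and $12$, so $\mathrm{Cov}\,Y_j=3\,\mathrm{Cov}\,X_j$. The coordinates of $\frac32X_j$ and of $Y_j$ lie in an interval of length $3/m$.

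We use Lindeberg's method with a soft minimum, as in \cite{C05}. Put $\beta=m/21$ and $\psi(x)=-\beta^{-1}\ln\sum_fe^{-\beta x(f)}$. The second derivative of $-\psi$ at $x$ in direction $y$ is $\beta\,\mathrm{Var}_x(y)$, the variance of $y(f)$ under weights proportional to $e^{-\beta x(f)}$. Along the segment from $x$ to $x+\frac32X_j$ or to $x+Y_j$, these weights, and hence the variances, change by a factor of at most $e^{1/7}$. With $\sigma^2=\E\mathrm{Var}_x(X_j)$, Taylor's formula gives
\[
\psi(x)-\E\psi\bigl(x+\tfrac32X_j\bigr)\le\tfrac\beta2\cdot\tfrac94e^{1/7}\sigma^2\le\tfrac\beta2\cdot3e^{-1/7}\sigma^2\le\psi(x)-\E\psi(x+Y_j),
\]
since $e^{2/7}<4/3$. Replace the summands one at a time, and use that $\psi(x)$ lies between $\min x-\beta^{-1}\ln K$ and $\min x$. We obtain
\[
\E\min_f\Bigl[\fa(\Z_m)+\tfrac12\bigl(\fa(\Z_m)-\fa(\Z_N)\bigr)\Bigr]\ge\E\min_f\fa(\Z_{m/2})-\frac{21\ln K}m .
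\]
As $\fa(\Z_m)-\fa(\Z_N)=-\frac12(\fa(\Z_u)-\fa(\Z_m))$, this rearranges to \eqref{eq:risk}. For the last claim take $h=\hat h$ and use $\E\err_m(\hat h)\le\min_h\err_N(h)$. \qed

\section*{Appendix: Improving the Main Converse Lemma of \cite{SSSS10}}
Inequality \eqref{eq:ssss} is informative only for $k<\sqrt m$. For a $[0,1]$-valued class the Efron--Stein inequality gives $\mathrm{Var}\,V(P_m)\le1/(4m)$. Theorem~\ref{thm:lower} therefore yields a bound at the same sample size:
\[
\E|V(P_m)-V(P)|\le G_m+\frac1{2\sqrt m}\le C\Risk_m+\frac1{2\sqrt m}.
\]

\end{document}
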